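# Which Weights Does a Bregman Distance Select in Bilevel Data Reweighting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data hyper-cleaning is a bilevel problem that learns one weight per training example. With more examples than model parameters, the optimal weights can fill a large affine set, and the outer algorithm decides which of them are returned. We ask what the Bregman bilevel method BiO-BreD selects, and answer locally for every smooth mirror function. First, its small-step limit selects the Bregman projection of the initial weights if and only if the training losses have exponential-family form. Second, its output is determined by the optimal set if and only if the inner solution is itself a Bregman projection, for the same distance, onto a model through the initial weights. For the entropy and curved losses, this means maximum likelihood on well-specified data, and the selected weights are likelihood ratios. Third, for logistic regression on almost every training set, no mirror function fixed in advance has such a rule. Small changes of the validation loss that preserve the optimal set move the output in every direction of that set.

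## 1 Introduction

Bilevel optimization is a standard tool for learning which training examples to trust [1, 2]. We study the reweighting problem

$$
\begin{aligned}
\min_{x\in\mathcal X\subseteq\mathbb R^n}\ & F(x)=f(y^*(x)), &&\text{(Outer)}\\
\text{s.t.}\ \ & y^*(x)=\arg\min_{y\in\mathbb R^d}\ g(x,y)=r(y)+\sum_{i=1}^n x_i\ell_i(y), &&\text{(Inner)}
\end{aligned}\tag{1}
$$

where the $\ell_i$ are training losses, $r$ is a regularizer and $f$ is a validation loss. Huang, Li, Gao and Huang [1] introduced BiO-BreD, which updates $x$ by a mirror step, and applied it to this task. Their analysis concerns the speed of the method.

The Bregman distance also affects the answer. Suppose that $n>d$ and that some interior weights produce the best model $\bar y=\arg\min f$. The interior solutions of (1) then form the affine slice

$$
\mathcal P(\bar y)=\Big\{x\in\operatorname{int}\mathcal X:\ \nabla r(\bar y)+\sum_i x_i\nabla\ell_i(\bar y)=0\Big\}.
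$$

These solutions have the same validation loss, but they disagree about which examples are clean. **Which one does BiO-BreD return?**

For linear models, mirror descent returns the solution closest to its starting point in Bregman distance [8]. Since $\mathcal P(\bar y)$ is affine, one might expect the same here. We determine exactly when this holds, and exactly when any selection rule holds (Table 1).

**Table 1.** Results on the selected solution.

| Reference | Setting | Conclusion |
|---|---|---|
| [8] | linear model | Bregman projection |
| [6] | quadratic bilevel, Euclidean steps | minimum-norm bias |
| [9] | nonlinear model, start near a solution | approximate projection |
| [10] | commuting parametrization | an implicit regularizer |
| Theorem 1 | Problem (1), any mirror function | projection **iff** exponential-family form |
| Theorem 2 | Problem (1), any mirror function | a rule exists **iff** the inner problem matches the distance |
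| Theorem 3 | logistic loss, almost all data | every nearby solution can be selected |

Our contributions are the following.

(i) We characterize the inner problems for which the Bregman projection is selected. Necessity already follows from one mirror function and one starting point.

(ii) We characterize the existence of an arbitrary selection rule. For curved problems the rule has a closed form, and it differs from the projection. We also construct a data-dependent mirror function that implements any prescribed smooth rule.

(iii) For logistic hyper-cleaning, we prove that the possible outputs have the full dimension $n-d$ of the optimal set. This remains true when the outer losses come from weighted validation sets.

Note that the results concern a fixed mirror function, no outer regularizer, and interior solutions. The characterizations are local around the starting point.

## 2 Related Works

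### 2.1 Bilevel Optimization Methods

Most of the theory bounds the cost of finding a stationary point [1, 3, 4, 5] and does not identify that point. Vicol et al. [6] studied implicit bias in overparameterized bilevel problems, with theory for quadratic objectives and Euclidean updates. Ivanova and Ablin [7] analyzed mirror descent for data reweighting and showed that a lagging inner variable can make the weights sparse. The effects studied here occur even when the inner problem is solved exactly.

### 2.2 Bregman Distance-Based Methods

Gunasekar et al. [8] proved the projection property for linear models, and the sufficiency half of Theorem 1 is their argument. Azizan et al. [9] gave an approximate nonlinear version.

The closest work in technique is Li et al. [10]. They proved that commuting parametrizations yield mirror flows, and gave a necessary Lie-bracket condition using time-dependent losses. Marcotte et al. [11] used Lie algebras to count conservation laws, and Vardi and Shamir [12] ruled out implicit regularizers for a ReLU neuron. We share their geometric viewpoint. To our knowledge, necessary and sufficient conditions for Problem (1) were not known.

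Orthogonality between a model and the level sets of an estimator is classical in information geometry, as is the flatness of exponential families [13, 14].

## 3 Preliminaries

### 3.1 Notations

Let $\Omega=\operatorname{int}\mathcal X$ and $\ell=(\ell_1,\dots,\ell_n)$. "Smooth" means $C^\infty$, and $D$ denotes a Jacobian. For a mirror function $\psi$, write

$$
D_\psi(x,x')=\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle,\qquad \theta=\nabla\psi(x),\qquad M=(\nabla^2\psi)^{-1}.
$$

We also use

$$
G(y)=[\nabla\ell_1(y),\dots,\nabla\ell_n(y)],\qquad H=\nabla^2_{yy}g,\qquad K_c(y)=\sum_i c_i\nabla^2\ell_i(y).
$$

The starting point is $x^0$, with $\theta^0=\nabla\psi(x^0)$ and $y^0=y^*(x^0)$. The logistic loss is $\phi(s)=\log(1+e^{-s})$, and $\sigma$ is the sigmoid.

### 3.2 Some Mild Assumptions

**Assumption 1.** The set $\mathcal X$ is convex, and $r$ and $\ell$ are smooth. For each $x\in\Omega$, the function $g(x,\cdot)$ has a positive definite Hessian and attains its minimum.

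**Assumption 2.** The convex function $\psi$ is smooth on $\Omega$ and has a positive definite Hessian there.

**Assumption 3.** We have $x^0\in\Omega$ and $\operatorname{rank}G(y^0)=d$.

An outer loss is *admissible* if it is smooth, has a positive definite Hessian, and attains its minimum.

Weights on a simplex, with losses $L_0,\dots,L_n$, are covered by taking $r=L_0$ and $\ell_i=L_i-L_0$. Gradient flow on the logits of sigmoid weights is covered by the separable mirror function with second derivatives $x_i^{-2}(1-x_i)^{-2}$.

Implicit differentiation gives $Dy^*=-H^{-1}G$ and $\nabla F=-G^\top H^{-1}\nabla f$.

## 4 Data Reweighting via Bregman Distance

### 4.1 BiO-BreD Algorithm and Its Flow

For Problem (1), BiO-BreD performs the update

$$
x^{k+1}=\arg\min_{x\in\mathcal X}\Big\{\langle w^k,x\rangle+\frac1\gamma D_\psi(x,x^k)\Big\}.
$$

The estimate $w^k$ is obtained by backpropagation through the inner gradient steps. It is a sum of vectors of the form $G(y)^\top v$ [4, Proposition 2]. For interior iterates, the update reads $\theta^{k+1}=\theta^k-\gamma w^k$.

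We call the method *exact* if $w^k=\nabla F(x^k)$. Its small-step limit is the flow

$$
\dot\theta=G(y)^\top v,\qquad v=H^{-1}\nabla f(y),\qquad y=y^*(x). \tag{2}
$$

Along this flow the model obeys

$$
\dot y=-S(x)\nabla f(y),\qquad S=H^{-1}GMG^\top H^{-1}. \tag{3}
$$

### 4.2 Selection Rules

Let $f$ be admissible with minimizer $\bar y$, and let $U\subseteq\Omega$ be open. The run of (2) from $x^0$ is *successful in $U$* if it stays in $U$ and converges to a point $x^\infty(f)\in U\cap\mathcal P(\bar y)$.

**Definition 1.** A *selection rule exists* if, for some neighborhood $U$ of $x^0$, the limit of a run that is successful in $U$ depends on $f$ only through $\bar y$. The *projection rule holds* if, for some such $U$, this limit is always $\arg\min_{x\in\mathcal P(\bar y)}D_\psi(x,x^0)$.

Any implicit regularizer with a unique minimizer on each optimal set gives a selection rule. The regularizer may depend on $\psi$, $x^0$ and the training data.

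## 5 Implicit Bias Analysis

Assumptions 1–3 are in force throughout. The proofs are in the Appendix. By Lemma 1 there, a failure of either rule for the flow persists for exact BiO-BreD at all sufficiently small step sizes.

### 5.1 Analysis of the Projection Rule

**Theorem 1.** The projection rule holds if and only if there are a matrix $T\in\mathbb R^{d\times n}$ and a smooth $\mathbb R^d$-valued map $\zeta$ such that, near $y^0$,

$$
\ell(y)=\ell(y^0)+T^\top\zeta(y). \tag{4}
$$

Suppose that (4) holds on all of $\mathbb R^d$. Consider a run of BiO-BreD, with any step sizes and any number of inner steps, that stays in $\Omega$ and converges to a point of $\mathcal P(\bar y)$. If $\operatorname{rank}G(\bar y)=d$, that point is the Bregman projection of $x^0$.

**Remark 1.** Condition (4) says that the weights enter training only through the $d$-dimensional statistic $Tx$, as in maximum likelihood for a full exponential family. The condition does not involve $\psi$. So changing the Bregman distance cannot create the projection property.

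### 5.2 Analysis of General Selection Rules

We call the inner problem *curved* if $d\ge2$ and the multiples of $I$ are the only matrices $B$ for which $K_c(y^0)B$ is symmetric for all $c\in\ker G(y^0)$.

This holds if the matrices $K_c(y^0)$ include $I$, a diagonal matrix with distinct entries, and the all-ones matrix. Being a rank condition, it therefore holds for generic gradients and Hessians once $n\ge d+3$.

**Theorem 2.** (i) A selection rule exists if and only if there are a neighborhood $V$ of $y^0$ and a smooth map $p:V\to\Omega$, with $p(y^0)=x^0$, such that

$$
y^*(x)\ \text{ is the unique minimizer of }\ D_\psi(x,p(\cdot))\ \text{ on }V \tag{5}
$$

for all $x$ near $x^0$. The selected point is then $p(\bar y)$.

(ii) If the inner problem is curved, a selection rule exists if and only if there are $\beta>0$ and a smooth $p$, with $p(y^0)=x^0$, such that

$$
\beta\big(g(x,y)-g(x,y^0)\big)=D_\psi(x,p(y))-D_\psi(x,x^0) \tag{6}
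$$

for all $x\in\Omega$ and all $y$ near $y^0$. In that case the model follows $\dot y=-\beta^{-1}H^{-1}\nabla f$, and the rule is

$$
\nabla\psi(x^\infty)=\nabla\psi(x^0)+\beta\big(\ell(y^0)-\ell(\bar y)\big). \tag{7}
$$

**Corollary 1.** Consider a curved problem on the simplex, with losses $L_i$, initial weights $\pi_i$, and the entropy as mirror function. A selection rule exists if and only if, for some $\beta>0$,

$$
\sum_i\pi_i\,e^{-\beta(L_i(y)-L_i(y^0))}=1\qquad\text{for all }y\text{ near }y^0. \tag{8}
$$

The selected weights are then $\pi_i\,e^{\beta(L_i(y^0)-L_i(\bar y))}$. If every $L_i$ is real-analytic and strongly convex, no selection rule exists.

**Remark 2.** Identity (8) says that $\beta L_i(y)$ is, up to constants, the negative log-likelihood of a model that contains the training distribution. It is the equality case of the central condition of [15]. The method then multiplies the initial weights by likelihood ratios, and the model performs natural gradient descent. Loss differences of this kind are used directly as data-selection scores in [16].

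A mirror function built from the training data can always restore a rule.

**Corollary 2.** Let $p$ be any smooth map near $y^0$ with $p(y^0)=x^0$ and $p(y)\in\mathcal P(y)$. Then

$$
\psi(x)=-\min_y g(x,y)+\tfrac12\|x-p(y^*(x))\|^2
$$

satisfies Assumption 2 on a ball around $x^0$, and it selects $p(\bar y)$.

### 5.3 Analysis of Logistic Hyper-cleaning

Let $n>d\ge2$, $\mu>0$ and $\Omega\subseteq(0,\infty)^n$. Consider

$$
g(x,y)=\frac\mu2\|y\|^2+\sum_{i=1}^n x_i\,\phi(a_i^\top y). \tag{9}
$$

The labels are absorbed into the features $a_i$, which form the rows of $A\in\mathbb R^{n\times d}$.

**Theorem 3.** Fix $\psi$, $x^0$, and an admissible real-analytic $f$ with $\bar y\ne0$. For Lebesgue-almost every $A$, the following hold whenever the run is successful in $\Omega$.

(i) There are $q_1,\dots,q_{n-d}\in C_c^\infty(\mathbb R^d)$, vanishing near $\bar y$, such that

$$
\eta\mapsto x^\infty\Big(f+\sum_j\eta_jq_j\Big)
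$$

is a $C^1$ diffeomorphism from a neighborhood of $0$ onto a neighborhood of $x^\infty(f)$ in $\mathcal P(\bar y)$.

(ii) If also $f(-y^0)>f(y^0)$, there are $b_1,\dots,b_n\in\mathbb R^d$ and $\varepsilon>0$ such that

$$
\eta\mapsto x^\infty\Big(f+\sum_j\eta_j\phi(b_j^\top\cdot)\Big)
$$

is a $C^1$ diffeomorphism from $(0,\varepsilon)^n$ onto an open subset of $\mathbb R^n$.

For exact BiO-BreD with any sufficiently small $\gamma$, the two images still have nonempty interior, in $\mathcal P(\bar y)$ and $\mathbb R^n$ respectively.

**Remark 3.** In (i), the perturbed losses are admissible and share one optimal set. So no equation other than optimality constrains the nearby outputs.

In (ii), we only add $n$ weighted examples to the validation set. The resulting open set meets each optimal set in a relatively open piece, so the same conclusion holds among logistic validation losses. For such losses, $f(-y^0)>f(y^0)$ means that the initial model has a positive average validation margin.

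**Remark 4.** The hypotheses hold on a nonempty open set of data whenever $\mu\|\bar y\|^2\le\|x^0\|_1/4$. Choose $s>0$ with $\|x^0\|_1\,s\,\sigma(-s)=\mu\|\bar y\|^2$. Take features with $a_i^\top\bar y=s$ whose components in $\bar y^\perp$ span that space and have $x^0$-weighted mean zero. Then $A$ has rank $d$ and $y^0=\bar y$. The proof of Lemma 1, with $A$ as the parameter, gives success for all nearby data.

## 6 Data Hyper-cleaning with Noisy Labels

In place of experiments, we solve one example exactly. Let $d\ge2$, and let $a_1,\dots,a_m$ be nonzero, pairwise non-parallel features spanning $\mathbb R^d$. Let $\pi$ be a positive distribution on the pairs $(a_j,b)$ with $b=\pm1$. We use the losses $\phi(b\,a_j^\top y)$, no ridge term, and the entropy on the simplex. Assume that the matrices $\sigma'(a_j^\top y^0)a_ja_j^\top$ affinely span the symmetric matrices.

**Proposition 1.** A selection rule exists if and only if $\pi(b\mid a_j)=\sigma(b\,a_j^\top y^0)$ for all $j$ and $b$.

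*Proof.* Take $c(a_j,b)=\alpha_j\sigma(b\,a_j^\top y^0)$ with $\sum_j\alpha_j=0$. Then $Gc=0$ and $K_c=\sum_j\alpha_j\sigma'(a_j^\top y^0)a_ja_j^\top$. These matrices exhaust the symmetric matrices, so the problem is curved.

Condition (8) reads $\sum_jh_j(a_j^\top y)=1$, where

$$
h_j(s)=u_j^+\sigma(s)^\beta+u_j^-\sigma(-s)^\beta,\qquad u_j^\pm=\frac{\pi(a_j,\pm1)}{\sigma(\pm a_j^\top y^0)^\beta}.
$$

By analyticity it holds on $\mathbb R^d$. Fix $j$. For each $k\ne j$, differentiate along a direction orthogonal to $a_k$ but not to $a_j$. This gives $h_j^{(m-1)}=0$, so the bounded function $h_j$ is constant.

Its values at $s=\pm\infty$ and $s=0$ give $u_j^+=u_j^-$ and $\beta=1$. This is the stated condition. Conversely, that condition gives (8) with $\beta=1$. ∎

Thus the optimal set determines the weights exactly when the labels already follow a logistic model. Any corruption that takes them outside the model destroys this property.

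## 7 Conclusions

We characterized when Bregman bilevel reweighting selects the Bregman projection, and when it follows any selection rule. For logistic hyper-cleaning with a mirror function fixed in advance, the learned weights depend on the validation loss along the entire path. Time-varying mirror functions and limits on the boundary remain open.

## Appendix: Detailed Analysis

We begin with three lemmas. The first is a version of a standard fact about limit maps [17].

**Lemma 1.** Let $f_\eta$ be a smooth finite-dimensional family with $f_0=f$ admissible. Suppose that the run of $f$ is successful and that $\operatorname{rank}G(\bar y)=d$.

(a) Near $(\theta^0,0)$, the flow maps $\Phi_t(\theta,\eta)$ converge uniformly, together with their first derivatives, to a $C^1$ map $\Pi$. The limiting model is the critical point of $f_\eta$ near $\bar y$.

(b) The map $\Pi(\cdot,0)$ is a submersion into $\mathcal E=\nabla\psi(\mathcal P(\bar y))$.

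(c) For small $\gamma$, exact BiO-BreD has a limit that is continuous in $\eta$. It tends uniformly to $\Pi(\theta^0,\eta)$ as $\gamma\to0$.

*Proof.* Near the limit point, $u=\nabla f_\eta(y^*(x))$ has a surjective derivative in $x$. Complete it to coordinates $(u,z)$ for $(\theta,\eta)$. The flow becomes

$$
\dot u=-\nabla^2f_\eta\,S\,u,\qquad \dot z=N(u,z)u,
$$

with $N$ smooth. Use the norm $|u|^2=u^\top\nabla^2f(\bar y)^{-1}u$. On a small neighborhood, $\frac{d}{dt}|u|\le-2\lambda|u|$ and $|\dot z|\le C|u|$ for some $\lambda,C>0$. Trajectories starting sufficiently close therefore remain there and converge exponentially.

After shrinking the neighborhood, their variations satisfy

$$
\tfrac{d}{dt}|\delta u|\le-\lambda|\delta u|+C|u||\delta z|,\qquad |\delta\dot z|\le C|\delta u|+C|u||\delta z|.
$$

So $E=|\delta z|+(C/\lambda)|\delta u|$ satisfies $\dot E\le C'|u|E$ and stays bounded. It follows that $\delta u$ and $\delta\dot z$ decay exponentially, uniformly in the starting point. This proves $C^1$ convergence near the limit.

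The limit map is the identity on $\mathcal E$, so it is a submersion nearby. Composing with a finite-time flow map gives (a) and (b).

Exact BiO-BreD is the Euler scheme for (2), and it converges uniformly to the flow on finite time intervals. Near the limit, for small $\gamma$, one step satisfies $|u^+|\le(1-\lambda\gamma)|u|$ and $|z^+-z|\le C\gamma|u|$. The remaining displacement is thus $O(|u|)$, uniformly in $\gamma$ and $\eta$. This gives (c). ∎

The next lemma shows that a run can be stopped, up to a small error, by changing the outer loss.

**Lemma 2.** Suppose the trajectory of an admissible $f$ stays in an open set $U$ on $[0,t_1]$. Put $x^1=x(t_1)$ and $y^1=y(t_1)$, and assume $\nabla f(y^1)\ne0$ and $\operatorname{rank}G(y^1)=d$. Then there are admissible losses with minimizer $y^1$ whose runs are successful in $U$ and end arbitrarily close to $x^1$.

*Proof.* A linear change of $y$ leaves the flow in $x$ unchanged, so assume $S(x^1)=I$. Let $\chi$ be smooth and convex, zero on $(-\infty,0]$, with $\chi'>0$ on $(0,\infty)$. For $\eta>0$, the loss

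$$
f_\eta(y)=\chi\big(f(y)-f(y^1)\big)+\tfrac\eta2\|y-y^1\|^2
$$

is admissible with minimizer $y^1$.

For $\eta=0$, its trajectory is a time change of $x([0,t_1))$ and converges to $x^1$. For small $\eta$, the trajectory therefore stays in $U$ until it enters any prescribed neighborhood of $x^1$. It remains to bound its later length uniformly in $\eta$.

Near $x^1$ and away from equilibria, write

$$
\nabla f_\eta=\alpha\nu+\alpha'e,\qquad \nu=\frac{\nabla f}{\|\nabla f\|},\qquad e=\frac{y-y^1}{\|y-y^1\|},\qquad \alpha,\alpha'\ge0.
$$

We have $\alpha=0$ unless $f(y)>f(y^1)$, and in that case convexity gives $\langle\nu,e\rangle\ge0$. Let $W=\|y-y^1\|+(f(y)-f(y^1))_+$. By (3), for almost every $t$,

$$
-\dot W\ge\alpha'+\alpha\|\nabla f\|-(1+\|\nabla f\|)\,\|S-I\|\,(\alpha+\alpha').
$$

On a small ball around $x^1$, the right side is at least $\lambda\|\dot x\|$, with $\lambda>0$ independent of $\eta$. Hence a trajectory that enters close enough to $x^1$ has remaining length at most $W/\lambda$ and cannot leave the ball.

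Its limit is an equilibrium. Since $G$ has rank $d$ there, the limiting model is $y^1$. ∎

A *leaf* is a smooth map $p$ on a neighborhood $V$ of $y^0$ such that, with $\vartheta=\nabla\psi\circ p$,

$$
p(y^0)=x^0,\qquad y^*(p(y))=y,\qquad \operatorname{range}D\vartheta(y)=\operatorname{range}G(y)^\top. \tag{10}
$$

**Lemma 3.** A selection rule exists if and only if a leaf exists. In that case, for every $y$ near $y^0$, the point $p(y)$ is the limit of a successful run with minimizer $y$.

*Proof.* Given a leaf, put $U=(y^*)^{-1}(V)$. The manifold $p(V)=\{x\in U:x=p(y^*(x))\}$ is closed in $U$. By (10), every field (2) is tangent to it. A run that is successful in $U$ therefore stays on it and ends at $p(\bar y)$.

Conversely, let a selection rule hold on $U$. Shrink $U$ so that $G$ has rank $d$ on $y^*(U)$, and normalize $y^0=0$ and $S(x^0)=I$.

For $Q\succ0$ and small $z$, run the flow for $f(y)=\frac12(y-z)^\top Q(y-z)$. Linearizing (3) at $z=0$ gives

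$$
y(1)=(I-e^{-Q})z+O(\|z\|^2),\qquad \dot y(1)=Qe^{-Q}z+O(\|z\|^2).
$$

So $z\mapsto y(1)$ is a local diffeomorphism, and $x(1)=p_Q(y(1))$ for a smooth map $p_Q$.

For small $z\ne0$, Lemma 2 and the selection rule show that $x(t)$ is the point selected for the minimizer $y(t)$, for all $t$ near $1$. Hence any finitely many maps $p_Q$ agree near $0$ with one map $p$, and $x(t)=p(y(t))$ for $t$ near $1$. Differentiating at $t=1$, with $y=y(1)$, gives

$$
D\vartheta(y)\,\dot y(1)\in\operatorname{range}G(y)^\top,\qquad \dot y(1)=Q(e^Q-I)^{-1}y+O(\|y\|^2).
$$

The matrix $Q(e^Q-I)^{-1}$ can be any symmetric matrix with spectrum in $(0,1)$. Choose finitely many $Q$ for which these matrices span all symmetric matrices. Applied to any unit vector, they span $\mathbb R^d$. By compactness of the sphere, the corresponding velocities $\dot y(1)$ span $\mathbb R^d$ for all small $y\ne0$.

Thus $\operatorname{range}D\vartheta\subseteq\operatorname{range}G^\top$, and this extends to $y=0$ by continuity. Both spaces have dimension $d$, because $y^*\circ p$ is the identity. So $p$ is a leaf. For $y=y^0$, the constant run is successful. ∎

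### A.1 Proof of Theorem 1

*Sufficiency.* Under (4), $\operatorname{range}G(y)^\top\subseteq\operatorname{range}T^\top$, with equality wherever $G$ has rank $d$. The velocity in (2) and every estimate $w^k$ lie in this fixed space. Therefore

$$
\nabla\psi(x^\infty)-\theta^0\in\operatorname{range}G(\bar y)^\top=(\ker G(\bar y))^\perp.
$$

This is the optimality condition for the Bregman projection onto $\mathcal P(\bar y)$. It proves both positive statements.

*Necessity.* The projection rule is a selection rule. Lemma 3 gives a leaf for which $p(y)$ is the projection of $x^0$ onto $\mathcal P(y)$. The optimality condition and (10) give

$$
\vartheta(y)-\theta^0\in\operatorname{range}D\vartheta(y).
$$

Near the origin, write the manifold $\vartheta(V)-\theta^0$ as the graph of a map $\Gamma$ over its tangent space $\mathcal W=\operatorname{range}G(y^0)^\top$. Then $\Gamma(0)=0$ and $D\Gamma(0)=0$.

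The displayed inclusion says that $D\Gamma(\xi)\xi=\Gamma(\xi)$. So $\Gamma(t\xi)/t$ is constant for $t\in(0,1]$, and letting $t\to0$ gives $\Gamma=0$.

Consequently $\operatorname{range}G(y)^\top=\mathcal W$ near $y^0$. Since $D\ell=G^\top$, we get $\ell(y)-\ell(y^0)\in\mathcal W$. This is (4) with $T=G(y^0)$. ∎

### A.2 Proof of Theorem 2 and Its Corollaries

For any smooth $p$, with $\vartheta=\nabla\psi\circ p$, we have

$$
\nabla_yD_\psi(x,p(y))=D\vartheta(y)^\top(p(y)-x). \tag{11}
$$

*Part (i).* Let $p$ be a leaf and $y=y^*(x)$. Then $x-p(y)\in\ker G(y)$, so (11) vanishes. The Hessian in $y$ at $(x^0,y^0)$ is $Dp^\top\nabla^2\psi\,Dp\succ0$. Hence $D_\psi(x,p(\cdot))$ is strictly convex on a small ball $V$ for all $x$ near $x^0$, and (5) follows.

Conversely, assume (5). Taking $x=p(y)$ gives $y^*(p(y))=y$ near $y^0$. For small $c\in\ker G(y)$ we also have $y^*(p(y)+c)=y$, so (11) gives $D\vartheta(y)^\top c=0$. Comparing dimensions yields (10). Lemma 3 completes the proof.

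*Part (ii).* Identity (6) implies (5), so it is sufficient. For necessity, take a leaf and write $D\vartheta=-G^\top B(y)$ with $B$ smooth.

Fix $y$ and a constant vector $c\in\ker G(y)$. The function $\langle c,\vartheta\rangle$ has gradient $-B^\top Gc$, so its Hessian at $y$ is $-B(y)^\top K_c(y)$. Thus $K_c(y)B(y)$ is symmetric.

Being curved is an open rank condition, so it holds at all $y$ near $y^0$. Therefore $B(y)=\beta(y)I$ and $\nabla\vartheta_i=-\beta\nabla\ell_i$.

Symmetry of $\nabla^2\vartheta_i$ now forces $\nabla\beta$ and $\nabla\ell_i$ to be linearly dependent for every $i$. The vectors $\nabla\ell_i$ span $\mathbb R^d$ and $d\ge2$, so $\beta$ is constant. Integration gives (7).

Differentiating $y^*(p(y))=y$ gives $\beta GMG^\top=H$ on the leaf. Hence $\beta>0$ and $S=\beta^{-1}H^{-1}$ there. Finally, $G(y)p(y)=-\nabla r(y)$, so (11) becomes

$$
\nabla_yD_\psi(x,p(y))=\beta\big(G(y)x+\nabla r(y)\big)=\beta\nabla_yg(x,y).
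$$

Integrating from $y^0$ gives (6). ∎

*Proof of Corollary 1.* For the entropy, the right side of (6) is $\sum_ix_i\log(\pi_i/p_i(y))$. So (6) is equivalent to $p_i(y)=\pi_ie^{-\beta(L_i(y)-L_i(y^0))}$ for all $i$. These numbers lie in the simplex exactly when (8) holds.

For analytic losses, (8) extends to all of $\mathbb R^d$. If the losses are also strongly convex, its left side tends to $0$ at infinity, which is a contradiction. ∎

*Proof of Corollary 2.* The function $-\min_yg(x,y)$ has gradient $-\ell(y^*(x))$. Hence

$$
\nabla^2\psi(x^0)=G^\top H^{-1}G+(I-Dp\,Dy^*)^\top(I-Dp\,Dy^*).
$$

The first quadratic form vanishes only on $\ker G$, where the second equals $\|c\|^2$. So $\nabla^2\psi\succ0$ near $x^0$. Moreover $\nabla\psi(p(y))=-\ell(y)$, so $p$ satisfies (10), and Lemma 3 applies. ∎

### A.3 Proof of Theorem 3

Let $Z(\theta)=G^\top v$ be the field in (2). The derivative of $y$ with respect to $\theta$ is $-H^{-1}GM$. So the adjoint equation $\dot c=-DZ^\top c$ along the trajectory reads

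$$
\dot c=MG^\top H^{-1}K_c\,v-(D_\theta v)^\top Gc. \tag{12}
$$

The next lemma verifies, for almost all data, the classical controllability condition of [18].

**Lemma 4.** For almost every $A$, the only solution of (12) for which $G(y(t))c(t)$ vanishes to infinite order at $t=0$ is $c=0$.

*Proof.* The $k$-th derivative of $Gc$ at $t=0$ has the form $E_k(A)c(0)$. The entries of $E_k(A)$ are polynomials in $H^{-1}$ and in derivatives of $f$ and $g$ at $(x^0,y^0)$. Their coefficients depend only on derivatives of $\psi$ at the fixed point $x^0$.

Since $\mu>0$, the point $y^0$ is a real-analytic function of $A$ on all of $\mathbb R^{n\times d}$. So each $E_k$ is real-analytic. The claim says that some $n\times n$ minor of the stacked matrices $E_k(A)$ is nonzero. It therefore suffices to prove it for one $A$.

*Choice of data.* Since $\bar y\ne0$, we have $\nabla f(0)\ne0$. Put $e=\nabla f(0)/\|\nabla f(0)\|$ and complete it to an orthonormal basis $e,e_2,\dots,e_d$. With $m=n-d+1$, let $\bar A$ have the rows

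$$
e,\ 2e,\ \dots,\ me,\qquad e_2,\ \dots,\ e_{d-1},\ e_d+se.
$$

The number $(M(x^0)\bar Ae)_n$ is affine in $s$ with slope $M_{nn}(x^0)>0$. Choose $s$ to make it nonzero, and set $A=\varepsilon\bar A$.

As $\varepsilon\to0$, we have $y^0\to0$, $H\to\mu I$ and $G/\varepsilon\to-\bar A^\top/2$. So for small $\varepsilon>0$, at $t=0$,

$$
e^\top v\ne0,\qquad (MG^\top H^{-1}e)_n\ne0,\qquad e^\top\dot y\ne0. \tag{13}
$$

The last relation uses (3) and $e^\top\bar A^\top M\bar Ae>0$.

*Vanishing of $c$.* Write $\equiv$ for equality of Taylor series at $t=0$, and suppose

$$
Gc=\sum_ic_i\,\phi'(a_i^\top y)\,a_i\equiv0.
$$

Since $\phi'$ never vanishes, the components along $e_2,\dots,e_d$ give $c_i\equiv0$ for $i>m$. Hence $K_c\equiv\kappa(t)\,ee^\top$ for a scalar function $\kappa$, and (12) gives

$$
\dot c\equiv\kappa\,(e^\top v)\,MG^\top H^{-1}e.
$$

The $n$-th component and (13) force $\kappa\equiv0$. Thus $c\equiv c(0)$.

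Put $\rho=e^\top y$. The component of $Gc$ along $e$ now gives

$$
\sum_{i\le m}i\,c_i(0)\,\phi'(\varepsilon i\rho(t))\equiv0.
$$

Because $\dot\rho(0)\ne0$, this analytic function of $\rho$ vanishes identically. As $\rho\to\infty$, the functions $\phi'(\varepsilon i\rho)\sim-e^{-\varepsilon i\rho}$ decay at distinct rates. So $c(0)=0$. ∎

Now fix a matrix $A$ of rank $d$ that satisfies Lemma 4, and suppose the run is successful. Then $G(y)$ has rank $d$ everywhere.

Also $y^0\ne\bar y$. Otherwise $v=0$, and any nonzero $c\in\ker G(y^0)$ would be a constant solution of (12) contradicting Lemma 4. Thus $f(y(t))$ is strictly decreasing and $\dot y\ne0$.

**Step 1: the derivative of the limit.** For a smooth function $q$, let $\mathcal Lq$ be the derivative at $\eta=0$ of the limiting value of $\theta$ for the loss $f+\eta q$. By Lemma 1 and variation of constants,

$$
\mathcal Lq=\lim_{t\to\infty}\int_0^tD_\theta\Phi_{t-s}(\theta(s))\,G^\top H^{-1}\nabla q(y(s))\,ds. \tag{14}
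$$

By the Banach–Steinhaus theorem on $C^\infty(\mathbb R^d)$, $\mathcal L$ is a vector-valued distribution. It is supported on the compact set

$$
\mathcal K=\{y(t):t\ge0\}\cup\{\bar y\}\subseteq\{f\le f(y^0)\}.
$$

**Step 2: perturbations near the start.** For part (i), let $O=\{y:f(y)>f(y(\tau))\}$. For part (ii), intersect this set with $\{y:f(-y)>f(y^0)\}$. In both cases choose $\tau>0$ so small that $y([0,\tau))\subset O$. The later trajectory and $\bar y$ lie outside $O$.

Let $\mathcal T$ be the tangent space of $\mathcal E$ at the limit. We claim that

$$
\langle\bar c,\mathcal Lq\rangle=0\ \text{ for all }q\in C_c^\infty(O)\quad\Longrightarrow\quad\bar c\perp\mathcal T. \tag{15}
$$

Put $c(t)=D_\theta\Pi(\theta(t))^\top\bar c$. This solves (12), because $\Pi\circ\Phi_t=\Pi$. For $q\in C_c^\infty(O)$, formula (14) gives

$$
\langle\bar c,\mathcal Lq\rangle=\int_0^\tau\langle H^{-1}Gc(t),\nabla q(y(t))\rangle\,dt.
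$$

Any smooth field $\xi(t)$ that vanishes near $\tau$ equals $\nabla q(y(t))$ for some such $q$. Indeed, the arc is embedded. Extend it and $\xi$ slightly past $t=0$, and define in a thin tube

$$
q(y(t)+\nu)=-\int_t^\tau\langle\xi,\dot y\rangle\,ds+\langle\xi(t),\nu\rangle\qquad\text{for }\nu\perp\dot y(t).
$$

Then multiply by a cutoff.

The hypothesis of (15) therefore forces $Gc=0$ on $[0,\tau)$, and Lemma 4 gives $c(0)=0$. Since $D_\theta\Pi(\theta^0)$ maps onto $\mathcal T$, the claim follows.

**Step 3: part (i).** For $q\in C_c^\infty(O)$ and small $\eta$, the loss $f+\eta q$ is admissible with minimizer $\bar y$. So $\mathcal Lq\in\mathcal T$, and by (15) these vectors span $\mathcal T$. Choose $n-d$ functions whose images form a basis, and apply the inverse function theorem.

**Step 4: part (ii).** Suppose that the distribution $\Lambda=\langle\bar c,\mathcal L\,\cdot\rangle$ annihilates $\phi(b^\top\cdot)$ for every $b$. Differentiating in $b$ at $0$ gives $\phi^{(|\alpha|)}(0)\,\Lambda(y^\alpha)=0$ for every multi-index $\alpha$.

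We have $\phi(s)=\log2-s/2+\log\cosh(s/2)$. Its linear coefficient and all its even Taylor coefficients are nonzero. So $\Lambda$ annihilates all linear monomials and all monomials of even degree.

Let $\check\Lambda$ be the reflection of $\Lambda$ under $y\mapsto-y$. The compactly supported distribution $\Lambda+\check\Lambda$ annihilates every polynomial, so it is zero. The support of $\check\Lambda$ lies in $-\mathcal K$, which is disjoint from $O$. Hence $\Lambda$ vanishes on $O$, and (15) gives $\bar c\perp\mathcal T$.

Since $\mathcal T$ is the kernel of the derivative of $\theta\mapsto y^*$, the functional $\bar c$ sees only the displacement of the limiting model. So for some $c'\in\mathbb R^d$,

$$
\Lambda(q)=-\langle c',\nabla^2f(\bar y)^{-1}\nabla q(\bar y)\rangle.
$$

Taking $q$ linear gives $c'=0$, and hence $\bar c=0$.

Thus the vectors $\mathcal L\phi(b^\top\cdot)$ span $\mathbb R^n$. Choose $b_1,\dots,b_n$ giving a basis and apply the inverse function theorem at $\eta=0$. Then restrict to $(0,\varepsilon)^n$, where the perturbed losses are admissible.

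**Step 5: small step sizes.** In either part, take a closed ball of parameters on which the limit map is a diffeomorphism. By Lemma 1(c), the limit map of exact BiO-BreD is continuous on this ball and converges uniformly to that diffeomorphism as $\gamma\to0$. It takes values in the same manifold, namely $\mathcal P(\bar y)$ or $\mathbb R^n$. By stability of the Brouwer degree, its image contains a fixed relatively open set for all small $\gamma$. ∎
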